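# The Representation Cost of Monotonicity: Two Dimensions Suffice, and a Tight Trade-off with Neighborhood Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone encoder must respect the coordinatewise order of its inputs, and it is natural to ask how many features this restriction costs. Krasnov, Bertalanič and Fortuna showed that a partition of a dataset into balls in an $N^*$-dimensional feature space can be reproduced, with ellipsoids, by a monotone encoder with $N^*+k\le 2N^*$ features, where $k$ counts the non-monotone features. We determine the cost exactly. **Two** features always suffice, and one suffices precisely when a certain directed graph is acyclic. The price of monotonicity lies in the shape of the ellipsoids. Suppose there are $C\ge3$ cells and the longest increasing chain that changes cell at every step has $h\ge3$ points. Our main theorem shows that the optimal worst-case aspect ratio in dimension $d\ge2$ is $\Theta(h\,C^{1/(d-1)})$, with absolute constants. If $C\le2$ or $h\le2$, balls suffice. With three cells, balls can be impossible in every dimension. Finally, a single monotone encoder with $N^*+1$ features reproduces the partitions of all datasets at once, including ellipsoidal ones, and this is optimal for every $N^*$.

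## 1 Introduction

Monotone networks are used when the direction of each input's effect is known in advance or has to be guaranteed [1, 2, 3]. They have recently also been used as encoders, where the classes need not depend monotonically on the input. In that setting one needs to know which cluster structures survive the constraint, and how large the feature space must be.

Krasnov, Bertalanič and Fortuna [4] studied this question together with their monotone version of Kolmogorov–Arnold Networks (KANs) [5]. Suppose a smooth extractor with $N^*$ outputs, $k$ of them non-monotone, maps a dataset into disjoint balls. Their representation-cost theorem gives an increasing extractor with $N^*+k\le2N^*$ outputs that maps the same groups of samples into disjoint ellipsoids. We know of no later improvement and of no lower bound.

The theorem leaves open whether the extra dimensions are needed, whether balls must become ellipsoids, and how elongated those ellipsoids must be.

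**We answer these questions as follows.**

**C1: The exact dimension.** The bound $N^*+k$ can be replaced by $2$, whatever the original extractor. We also characterize when dimension $1$ is possible, so the least dimension is known for every partition (Theorem 4(a),(d)). The result covers compact regions as well as finite samples.

**C2: A tight trade-off between dimension and shape.** With $C$ cells and alternation length $h$, aspect ratio $6hC^{1/(d-1)}$ is achievable in dimension $d\ge2$, using translates of one ellipsoid. For all $C,h\ge3$ and $d\ge2$ this is optimal up to an absolute constant, even if every cell chooses its own ellipsoid. In all remaining cases balls suffice (Theorem 4(a)–(c)). The lower bound is the main technical contribution.

**C3: The optimal data-independent bound.** The encoder of [4] does not depend on the dataset. If that property is required, the optimal worst-case dimension is $N^*+1$ instead of $2N^*$ (Theorem 5). The original neighborhoods may be ellipsoids, an extension left open in [4].

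## 2 Related Work

**Monotone networks.** Approximation and interpolation of monotone targets are studied in [1, 2, 6]. Wang et al. [7] show that order preservation limits what networks with non-negative weights can represent. Our lower bounds use only order preservation, so they hold for every architecture.

**Decomposition into monotone parts.** The factor two in [4] comes from writing each feature as a difference of increasing functions. Zimmermann and Loho [8] use such splittings for whole ReLU networks. Nolte, Kitouni and Williams [3] make a Lipschitz function increasing by adding a multiple of $\sum_i x_i$, a device that also appears in a proof in [4]. Our upper bounds build on this shift, and on the idea in [4] of stretching ellipsoids along directions that carry no class information. We use one such direction for all features and quantify the stretching.

**Alternation and packing.** Counting changes of value along increasing chains goes back to Markov's work on negations in circuits [9]; see also [10]. The level function in our construction is the alternation depth of a labelled poset, as used for example in [11]. Bounding the number of disjoint fat objects near a point by comparing volumes is standard [12]. Our additions are Lemmas 2 and 3, which locate a point and a scale at which this comparison is tight. Without monotonicity, moving compact classes into prescribed balls is studied in [13].

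## 3 Monotonicity and Neighborhood Geometry

### 3.1 Background: Semantic Neighborhoods

We use the setting of [4], extended from finite to compact sets. Write $Q=[-1,1]^N$, and let $\mathbf 1$ be the all-ones vector and $\|\cdot\|$ the Euclidean norm. Inequalities, maxima and minima of vectors are coordinatewise.

**Definition 1 (Feature extractor).** A *feature extractor* is a $C^1$ map $F:Q\to\mathbb R^d$. A map is *increasing* if $x\le y$ implies $F(x)\le F(y)$. For an extractor this is equivalent to all partial derivatives being non-negative.

**Definition 2 (Semantic neighborhood).** A *neighborhood* is an open ellipsoid $\{z:(z-c)^\top A(z-c)<R^2\}$ with $A$ positive definite and $R>0$. Its *aspect ratio* is $\sqrt{\lambda_{\max}(A)/\lambda_{\min}(A)}$. Balls are the neighborhoods of aspect ratio $1$.

**Definition 3 (Partition).** A *partition* is a tuple $\mathcal D=(D_1,\dots,D_C)$ of non-empty, pairwise disjoint compact subsets of $Q$, called *cells*. A map $F$ *induces* $\mathcal D$ if there are pairwise disjoint neighborhoods $E_1,\dots,E_C$ with $F(D_i)\subset E_i$.

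The dataset partitions of [4] are those with finite cells.

### 3.2 Enforcing Monotonicity with Ladders

The following notions describe how the cells are interleaved in the order of $Q$.

**Definition 4 (Alternation).** An *alternating chain* is a sequence $x^{(1)}\le\dots\le x^{(m)}$ in $\bigcup_iD_i$ whose consecutive points lie in different cells. The *alternation length* of $\mathcal D$ is the largest such $m$. The *order graph* has vertices $1,\dots,C$, with an edge $i\to j$ for $i\ne j$ whenever $x\le y$ for some $x\in D_i$ and $y\in D_j$.

The alternation length is finite, because each step raises the sum of the coordinates by at least the smallest $\ell_1$ distance between two cells.

**Definition 5 (Ladder).** A *ladder* with $m$ rungs and $C$ columns is an array of points $z_{\ell,i}$, for $1\le\ell\le m$ and $1\le i\le C$, such that
$$z_{\ell,i}\le z_{\ell+1,j}\qquad\text{for all }\ell<m\text{ and all }i,j.$$
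Its *column hulls* are $S_i=\operatorname{conv}\{z_{1,i},\dots,z_{m,i}\}$. A partition *contains* the ladder if $z_{\ell,i}\in D_i$ for all $\ell,i$.

Increasing maps send ladders to ladders, which is the basis of our lower bound. For the upper bound, we send each input to a ladder point, choosing the column by its cell and the rung by the longest alternating chain that ends at it.

### 3.3 Theoretical Analysis

Full proofs are in Appendix A. The first result reduces the construction of an encoder to the choice of finitely many points.

**Theorem 1 (Ladder realization).** *Let $\mathcal D$ have $C$ cells and alternation length $h$. For every ladder in $\mathbb R^d$ with $h$ rungs and $C$ columns, there is an increasing $C^\infty$ extractor $F':Q\to\mathbb R^d$ with $F'(D_i)\subset S_i$ for all $i$.*

Two lemmas limit how well the columns can be separated. The first finds a small ball that every column hull crosses with a long segment.

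**Lemma 2 (Bottleneck).** *Consider a ladder in $\mathbb R^d$ with $m\ge3$ rungs and $C\ge2$ columns, whose column hulls are pairwise disjoint. There are $o\in\mathbb R^d$ and $\delta>0$ such that each $S_i$ contains a segment $[a_i,b_i]$ and a point $p_i\in[a_i,b_i]$ with*
$$\|p_i-o\|\le\delta,\qquad \|p_i-a_i\|\,\|p_i-b_i\|\ge(m\delta/24)^2 .$$

The second shows that an ellipsoid containing a long segment is thick on at least one side of it.

**Lemma 3 (Half-ball).** *Let $E$ be a neighborhood of aspect ratio at most $\kappa$. Suppose $a,b\in E$, $p\in[a,b]$ and $\|p-a\|\,\|p-b\|\ge w^2$ with $w>0$. Then for some unit vector $\nu$,*
$$\{p+v:\ \|v\|\le w/\kappa,\ \nu\cdot v\ge0\}\subset E .$$

Together these give the main result.

**Theorem 4 (Sharp representation cost of monotonicity).** *Let $\mathcal D$ be a partition with $C$ cells and alternation length $h$, and let $d\ge2$.*

*(a) Some increasing $C^\infty$ extractor $F':Q\to\mathbb R^d$ induces $\mathcal D$ with translates of one ellipsoid, whose aspect ratio is at most*
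$$6\,h\,C^{1/(d-1)}.$$

*(b) If $C\le2$ or $h\le2$, some increasing $C^\infty$ extractor into $\mathbb R^d$ induces $\mathcal D$ with balls.*

*(c) Suppose $C\ge3$ and $\mathcal D$ contains a ladder with $m\ge3$ rungs. If an increasing map into $\mathbb R^d$ induces $\mathcal D$ with neighborhoods of aspect ratio at most $\kappa$, then*
$$\kappa>\frac m{72}\qquad\text{and}\qquad\kappa\ge2^{-15}\,m\,C^{1/(d-1)}.$$
*For all $N\ge2$ and $C,h\ge3$, there is a finite partition to which this applies with $m=h$, and which the scalar extractor $F(x)=x_1-x_2$ induces with balls.*

*(d) An increasing extractor into $\mathbb R$ induces $\mathcal D$ if and only if the order graph has no directed cycle.*

Taking $d=2$ in (a) replaces $N^*+k$ by $2$ in the theorem of [4]. This encoder is built from the partition. The next theorem gives the cost when the encoder has to be chosen before the data.

**Theorem 5 (Data-independent cost).** *Let $F:Q\to\mathbb R^{N^*}$ be a non-constant extractor, and let $r\le N^*$ be the dimension of the affine hull of $F(Q)$.*

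*(a) One increasing extractor $F':Q\to\mathbb R^{r+1}$ induces every partition that $F$ induces. Moreover, for every $\varepsilon>0$ there is a positive definite $A$ such that, writing $\|v\|_A^2=v^\top Av$,*
$$0\le\|F'(x)-F'(y)\|_A^2-\|F(x)-F(y)\|^2\le\varepsilon\qquad(x,y\in Q).$$

*(b) If an increasing map into $\mathbb R^d$ induces every finite two-cell partition that $F$ induces with balls, then $d\ge r$.*

*(c) For all $N,N^*\ge1$ there is a polynomial $F$ for which the hypothesis of (b) forces $d\ge N^*+1$.*

**Practical implications.** Theorem 4 gives a sizing rule. For $C\ge2$ and an allowed aspect ratio $\kappa>6h$, it suffices to take
$$d=1+\left\lceil\frac{\log C}{\log(\kappa/(6h))}\right\rceil .$$
On the partitions in (c), $d\ge1+\log C/\log(2^{15}\kappa/h)$ is necessary. In particular, $1+\lceil\log_2C\rceil$ features achieve aspect ratio at most $12h$, and on those partitions further features gain only a constant factor.

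The guarantee extends beyond the sample. Suppose $F$ induces a partition with neighborhoods $E_i$, and choose any compact sets $K_i$ with $F(D_i)\subset K_i\subset E_i$. Then Theorem 4 applies to the full preimages $F^{-1}(K_i)$. If $\|F(x)-F(y)\|\le\Lambda\|x-y\|_1$ and the $K_i$ are at mutual distance at least $\gamma$, these preimages have alternation length at most $1+2N\Lambda/\gamma$, regardless of the sample size.

## 4 Examples

### 4.1 Parallel stripes

For $N\ge2$ and $C,h\ge3$, put
$$x_{\ell,i}=\frac1{h+1}\Big(\ell+\frac iC,\ \ell+1-\frac iC,\ 0,\dots,0\Big),\qquad D_i=\{x_{\ell,i}:1\le\ell\le h\}.$$
The extractor $F(x)=x_1-x_2$ equals $(2i/C-1)/(h+1)$ on $D_i$, so it induces this partition with intervals. The first two coordinates of $x_{\ell,i}$ lie in $[\frac{\ell}{h+1},\frac{\ell+1}{h+1}]$, so the points form a ladder in $Q$ with $h$ rungs.

Distinct points on one rung are incomparable. An alternating chain therefore uses each rung at most once, and it can use all of them. Hence the alternation length is exactly $h$. This proves the last sentence of Theorem 4(c).

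With $C=3$ and $h=72$ we obtain $216$ points in the square that one linear feature separates into three balls. No increasing map into any $\mathbb R^d$ separates the same three groups into balls.

### 4.2 Nearest neighbors

Label a chain of $n\ge4$ distinct points $x^{(1)}\le\dots\le x^{(n)}$ by the parity of the index. An unconstrained extractor can map each point to its label, which gives zero leave-one-out nearest-neighbor error.

Under an increasing map that induces the same partition, consecutive images differ by non-zero, non-negative vectors. The Euclidean distance from a given image therefore grows strictly as one moves along the chain in either direction. Every nearest neighbor has the wrong label, in every dimension.

The nearest-neighbor interpretation proposed in [4] thus needs a change of metric in general. Theorem 5(a) provides one: for small $\varepsilon$, the norm $\|\cdot\|_A$ preserves every strict comparison of distances in a given finite dataset.

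### 4.3 A monotone KAN with two outputs

For a finite partition, choose positive weights $w$ with sum $1$ such that $x\mapsto w\cdot x$ is injective on the data. Such weights exist, since only finitely many hyperplanes through the origin must be avoided before normalizing. Apply Theorem 4(a) with $N=1$ and $d=2$ to the projected cells. The resulting map $x\mapsto(\psi_1(w\cdot x),\psi_2(w\cdot x))$ induces the partition. It is a KAN with $N+2$ edges, all smooth and increasing. The projection can increase the alternation length, so this network need not have optimal aspect ratio.

## 5 Discussion and Limitations

**Extra dimensions do not compensate for alternation.** In the optimal aspect ratio, the factor $C^{1/(d-1)}$ comes from packing $C$ cells transversally to the direction of increase, and extra features remove it. The factor $h$ comes from the order on the inputs and persists in every dimension.

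**Independence of the data costs at most one extra feature.** For each non-constant $F$, Theorem 5 places the least data-independent dimension in $\{r,r+1\}$, however many coordinates of $F$ are non-monotone.

**Limitations.** (i) The constants in Theorem 4 are not optimized. (ii) The aspect-ratio bound is tight in the worst case for each $(C,h,d)$, but individual partitions can be easier. (iii) The results concern existence. They do not show that training finds these encoders, or that a fixed spline grid can express them.

## 6 Conclusion

Two monotone features reproduce any semantic neighborhood partition, and $N^*+1$ reproduce all partitions of a given extractor simultaneously. Neither number can be lowered in general. For $C,h\ge3$, the remaining worst-case cost in dimension $d\ge2$ is an aspect ratio of order $hC^{1/(d-1)}$. It would be useful to approximate the optimal aspect ratio of a given dataset efficiently, and to determine the network size needed to attain it.

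## Appendix A. Full Proofs

### A.1 Standard Facts

**(F1)** Two finite sets with disjoint convex hulls lie in two disjoint open balls. Indeed, separate them strictly by a hyperplane. The balls tangent to it at a fixed point exhaust the two open half-spaces as their radii grow.

**(F2)** The volume $\omega_n$ of the unit ball in $\mathbb R^n$ satisfies $\omega_n\le(2\pi e/n)^{n/2}$ and $\omega_{n+1}\le2\omega_n$. The first bound follows from $\Gamma(x+1)\ge(x/e)^x$, and the second from enclosing the ball in a cylinder.

**(F3)** Radon's theorem [14]: any list of at least $d+2$ points in $\mathbb R^d$, with repetitions allowed, splits into two non-empty sublists whose convex hulls meet.

### A.2 Proof of Theorem 1 (Ladder Realization)

*Step 1: Thickening the cells.* Let $U_i=D_i+[-\eta,\eta]^N\subset\mathbb R^N$ and $U=\bigcup_iU_i$. Say that a family of sets *realizes* a word $(i_1,\dots,i_m)$ if there is a chain $x^{(1)}\le\dots\le x^{(m)}$ with $x^{(t)}$ in the set of index $i_t$. If the $U_i$ realize a word for arbitrarily small $\eta$, then by compactness the $D_i$ realize it too.

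There are finitely many words of length at most $h+1$. We can therefore fix $\eta>0$ such that the $U_i$ are pairwise disjoint and realize the same such words as the $D_i$. They then have alternation length $h$ and the same order graph as $\mathcal D$.

*Step 2: Smoothing.* Let $g:U\to\mathbb R^d$ be any increasing map with finitely many values. We claim that some increasing $C^\infty$ map $F'$ satisfies $F'(D_i)\subset\operatorname{conv}g(U_i)$ for all $i$.

Let $b$ be the coordinatewise minimum of the values of $g$, and define
$$\bar g(x)=\max\big(\{b\}\cup\{g(y):y\in U,\ y\le x\}\big),\qquad x\in\mathbb R^N .$$
This map is bounded, agrees with $g$ on $U$, and is increasing, hence Lebesgue measurable. Let $F'$ be its convolution with a smooth probability density supported in $[-\eta,\eta]^N$. Then $F'$ is smooth and increasing. For $x\in D_i$, the value $F'(x)$ is an average of values of $g$ on $U_i$, which proves the claim.

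*Step 3: Assigning rungs.* For $x\in U$, let $\ell(x)\in\{1,\dots,h\}$ be the largest number of points in an alternating chain for $(U_i)$ that ends at $x$. Put $g(x)=z_{\ell(x),i}$ for $x\in U_i$.

Suppose $x\le y$, with $x\in U_i$ and $y\in U_j$. If $i=j$, replacing the last point $x$ of a chain by $y$ shows that $\ell(x)\le\ell(y)$. If $i\ne j$, appending $y$ shows that $\ell(x)<\ell(y)$. In both cases the ladder inequalities give $g(x)\le g(y)$. Step 2 now gives $F'$. ∎

### A.3 Proof of Lemma 2 (Bottleneck)

Put $u_0=\min_i z_{1,i}$ and $u_\ell=\max_i z_{\ell,i}$ for $\ell\ge1$. Then
$$u_{\ell-1}\le z_{\ell,i}\le u_\ell\qquad\text{for all }\ell,i. \tag{1}$$
For a block of consecutive rungs $I=\{\alpha+1,\dots,\beta\}$, define
$$L(I)=\|u_\beta-u_\alpha\|,\qquad z_{I,i}=\frac1{|I|}\sum_{\ell\in I}z_{\ell,i}\in S_i .$$
Averaging (1) over $I$ places all the points $z_{I,i}$ in one axis-parallel box. By telescoping, its diagonal is $(u_\beta-u_\alpha)/|I|$. Its center $o_I$ therefore satisfies
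$$\|z_{I,i}-o_I\|\le\frac{L(I)}{2|I|}\qquad\text{for all }i. \tag{2}$$
Since the hulls are disjoint, this forces $L(I)>0$.

If a block $M=\{\alpha+1,\dots,\beta\}$ lies strictly between blocks $I$ and $J$, then by (1) the earlier of $z_{I,i},z_{J,i}$ is at most $u_\alpha$ and the later is at least $u_\beta$. Since $u_\beta-u_\alpha\ge0$,
$$\|z_{J,i}-z_{I,i}\|\ge L(M)\qquad\text{for all }i. \tag{3}$$

*Three rungs.* If $m=3$, take $\delta=L(\{2\})$, $o=o_{\{2\}}$ and $a_i=z_{2,i}$. By (3), one of $z_{1,i},z_{3,i}$ is at distance at least $\delta/2$ from $a_i$. Call it $b_i$, and let $p_i\in[a_i,b_i]$ be at distance $\delta/4$ from $a_i$. Then $\|p_i-o\|\le3\delta/4$, and
$$\|p_i-a_i\|\,\|p_i-b_i\|\ge\delta^2/16\ge(3\delta/24)^2 .$$

*At least four rungs.* Choose $n=2^s$, with $s\ge0$ an integer, such that $4n\le m<8n$. Divide the first $4n$ rungs into four consecutive blocks of size $n$. Name the two middle blocks $I$ and $J_0$ so that $L(I)\le L(J_0)$.

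Divide the outer block adjacent to $J_0$ into consecutive blocks $J_1,\dots,J_{s+1}$, numbered moving away from $I$, with
$$|J_j|=n2^{-j}\quad(1\le j\le s),\qquad|J_{s+1}|=1 .$$
These sizes sum to $n$. For each $j\ge1$, the block $J_{j-1}$ lies strictly between $I$ and $J_j$. Set
$$\rho=L(I)/n,\qquad L_j=L(J_j),\qquad a_i=z_{I,i},$$
so that $L_0\ge n\rho$. We will find $o$, $b_i$ and $p_i$ with
$$\|p_i-o\|\le\tfrac32\rho,\qquad\|p_i-a_i\|\,\|p_i-b_i\|\ge\tfrac14n^2\rho^2. \tag{4}$$
This proves the lemma with $\delta=3\rho/2$, because $n\rho/2=n\delta/3>m\delta/24$.

*Case 1: $L_j<2L_{j-1}$ for some $1\le j\le s$.* Take the least such $j$. Then $L_{j-1}\ge2^{j-1}n\rho$, so
$$t:=\frac{\rho\,|J_j|}{L_{j-1}}\le2^{1-2j}\le\frac12,\qquad|J_j|\,L_{j-1}\ge\frac{n^2\rho}2 .$$
Put $b_i=z_{J_j,i}$, $p_i=(1-t)a_i+tb_i$ and $o=(1-t)o_I+t\,o_{J_j}$. By (2),
$$\|p_i-o\|\le\frac\rho2+\frac{tL_j}{2|J_j|}=\frac\rho2+\frac{\rho L_j}{2L_{j-1}}\le\frac32\rho .$$
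By (3),
$$\|p_i-a_i\|\,\|p_i-b_i\|=t(1-t)\|a_i-b_i\|^2\ge\frac t2L_{j-1}^2=\frac\rho2|J_j|L_{j-1}\ge\frac{n^2\rho^2}4 .$$

*Case 2: there is no such $j$.* This includes $s=0$. Now $L_s\ge2^sL_0\ge n^2\rho$. Put $b_i=z_{J_{s+1},i}$, so that $\|a_i-b_i\|\ge n^2\rho$ by (3). Let $p_i\in[a_i,b_i]$ be at distance $\rho/2$ from $a_i$, and let $o=o_I$. Then $\|p_i-o\|\le\rho$ by (2), and
$$\|p_i-a_i\|\,\|p_i-b_i\|\ge\frac\rho2\Big(n^2\rho-\frac\rho2\Big)\ge\frac{n^2\rho^2}4 .$$
Thus (4) holds in both cases. ∎

### A.4 Proof of Lemma 3 (Half-ball)

Write $E=\{q<R^2\}$ with $q(z)=\|z-c\|_A^2$, scaled so that $\|v\|\le\|v\|_A\le\kappa\|v\|$ for all $v$. Let $p=(1-t)a+tb$. Since $t(1-t)\|a-b\|^2\ge w^2$,
$$q(p)=(1-t)q(a)+tq(b)-t(1-t)\|a-b\|_A^2<R^2-w^2 .$$
Let $\nu$ be the unit vector in the direction of $-A(p-c)$, or any unit vector if $p=c$. If $\nu\cdot v\ge0$ and $\|v\|\le w/\kappa$, then
$$q(p+v)=q(p)+2v^\top A(p-c)+\|v\|_A^2\le q(p)+w^2<R^2 .$$
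Hence $p+v\in E$. ∎

### A.5 Proof of Theorem 4 (Sharp Representation Cost)

**Part (a).** Let $n=d-1$, and let $P$ be the orthogonal projection of $\mathbb R^d$ onto $\mathbf 1^\perp$. The map $P$ is injective on the union of the $d$ facets $\{z_j=0\}$ of $[0,1]^d$, since every point of that union has smallest coordinate zero. It multiplies the volume of each facet by $1/\sqrt d$. Hence $P([0,1]^d)$ has $n$-dimensional volume at least $\sqrt d\ge1$.

Set
$$\sigma=\sqrt{\frac n{2\pi e}}\;C^{-1/n},$$
and take a maximal subset of $P([0,1]^d)$ with mutual distances at least $\sigma$. The balls of radius $\sigma$ about its points cover $P([0,1]^d)$, and each has $n$-dimensional volume at most $1/C$ by (F2). So there are $c_1,\dots,c_C\in[0,1]^d$ with $\|Pc_i-Pc_j\|\ge\sigma$ for $i\ne j$.

The points $z_{\ell,i}=c_i+\ell\mathbf 1$, for $1\le\ell\le h$, form a ladder. Each $S_i$ is a segment parallel to $\mathbf 1$, of length $(h-1)\sqrt d$. Let $E_i$ be the open ellipsoid centered at its midpoint, with semi-axis $h\sqrt d/2$ along $\mathbf 1$ and all other semi-axes equal to $\sigma/2$. Then $S_i\subset E_i$. The projections $PE_i$ are disjoint balls, so the $E_i$ are disjoint. Their aspect ratio is
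$$\frac{h\sqrt d}\sigma=\sqrt{\frac{2\pi e\,d}{d-1}}\;h\,C^{1/(d-1)}\le\sqrt{4\pi e}\;h\,C^{1/(d-1)}<6\,h\,C^{1/(d-1)} .$$
Theorem 1 provides the extractor.

**Part (b).** It is enough to treat $d=2$, since we can append zero coordinates and keep the same centers and radii. By Theorem 1, we need only a ladder whose columns lie in disjoint discs.

If $C\le2$, use the first $C$ of the columns $z_{\ell,1}=(\ell+1,\ell)$ and $z_{\ell,2}=(\ell,\ell+1)$. They lie strictly on opposite sides of the diagonal, so (F1) applies.

If $h\le2$, use the first $h$ of the rungs $z_{1,i}=(-10^i,0)$ and $z_{2,i}=(0,10^i)$. Column $i$ lies in the disc with center $(-10^i,10^i)$ and radius $1.1\cdot10^i$. This disc lies in the annulus $0.3\cdot10^i<\|z\|<3\cdot10^i$, and these annuli are disjoint.

**Part (c).** The image of the given ladder is a ladder in $\mathbb R^d$. Its column hulls lie in the disjoint convex neighborhoods $E_i$. Take $o,\delta,a_i,b_i,p_i$ from Lemma 2, and set
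$$w=\frac{m\delta}{24}\ge\frac\delta8,\qquad\tau=\frac w\kappa .$$
By Lemma 3, there are unit vectors $\nu_i$ such that $E_i$ contains
$$H_i=\{p_i+v:\|v\|\le\tau,\ \nu_i\cdot v\ge0\}.$$

*Step 1: Three half-balls force $\tau<3\delta$.* Since $\|\nu_1+\nu_2+\nu_3\|^2\ge0$, two of these vectors have inner product at least $-1/2$. Say they are $\nu_1$ and $\nu_2$, so that $\|\nu_1+\nu_2\|\ge1$. The unit vector $e$ along $\nu_1+\nu_2$ satisfies $e\cdot\nu_i=\|\nu_1+\nu_2\|/2\ge1/2$ for $i=1,2$. For $y=o+2\delta e$ and $i=1,2$ we get
$$\nu_i\cdot(y-p_i)\ge\delta-\delta=0,\qquad\|y-p_i\|\le3\delta .$$
If $\tau\ge3\delta$, then $y\in E_1\cap E_2$, which is impossible. So $\tau<3\delta$, that is, $\kappa>m/72$.

*Step 2: Packing cylinders.* The half-ball $H_i$ contains the closed ball $B_i$ with center $p_i+\tau\nu_i/2$ and radius $\tau/2$. One of $a_i,b_i$ is at distance at least $w\ge\delta/8$ from $p_i$. So $E_i$ also contains a segment $T_i$ of length $\delta/8$ with endpoint $p_i$. By convexity,
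$$W_i:=\tfrac12B_i+\tfrac12T_i\subset E_i .$$
The set $W_i$ is the sum of a ball and a segment, and it contains a right cylinder of radius $\tau/4$ and height $\delta/16$. By Step 1, all its points are within distance $\delta+\tau/2+\delta/16<3\delta$ of $o$. The $W_i$ are disjoint, so (F2) gives
$$C\,\omega_{d-1}\Big(\frac\tau4\Big)^{d-1}\frac\delta{16}\le\omega_d(3\delta)^d\le2\omega_{d-1}(3\delta)^d .$$
Since $\delta/\tau=24\kappa/m$, this says
$$C\le96\Big(\frac{12\delta}\tau\Big)^{d-1}=96\Big(\frac{288\,\kappa}m\Big)^{d-1}.$$
Taking roots gives $C^{1/(d-1)}\le96\cdot288\,\kappa/m\le2^{15}\kappa/m$. The partitions with $m=h$ were constructed in Section 4.1.

**Part (d).** Disjoint open intervals are linearly ordered. If an increasing scalar map induces $\mathcal D$, then every edge $i\to j$ forces $E_i$ to lie to the left of $E_j$. So there is no directed cycle.

Conversely, if there is no directed cycle, renumber the cells so that every edge $i\to j$ has $i<j$. Take the sets $U_i$ from Step 1 of Appendix A.2, which have the same order graph. The function equal to $i$ on $U_i$ is increasing on $U$. Step 2 of that proof gives a smooth increasing $F'$ equal to $i$ on $D_i$. Take $E_i=(i-\frac12,i+\frac12)$. ∎

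### A.6 Proof of Theorem 5 (Data-Independent Cost)

Identify the affine hull of $F(Q)$ isometrically with $\mathbb R^r$. A neighborhood that meets this hull intersects it in a neighborhood of $\mathbb R^r$.

**Part (a).** Let $\Lambda>0$ bound the absolute values of all partial derivatives of the coordinates of $F$. Define
$$t(x)=\Lambda\sum_{i=1}^Nx_i,\qquad F'(x)=\big(F(x)+t(x)\mathbf 1,\ t(x)\big)\in\mathbb R^r\times\mathbb R .$$
All partial derivatives of $F'$ are non-negative, and $|t(x)|\le N\Lambda$ on $Q$.

Suppose $F$ induces $\mathcal D$ with neighborhoods $E_i=\{q_i<R_i^2\}$, where $q_i(z)=\|z-c_i\|_{A_i}^2$. For $\beta>0$, put
$$E_i'=\{(y,t):q_i(y-t\mathbf 1)+\beta t^2<R_i^2\}.$$
These are ellipsoids, because $(y,t)\mapsto(y-t\mathbf 1,t)$ is an invertible linear map. They are disjoint, because $(y,t)\in E_i'$ implies $y-t\mathbf 1\in E_i$. By compactness, $\max_{x\in D_i}q_i(F(x))<R_i^2$. Hence $F'(D_i)\subset E_i'$ for all $i$ once $\beta$ is small enough.

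For the distance estimate, use the positive definite form $\|(y,t)\|_A^2=\|y-t\mathbf 1\|^2+\beta t^2$. It satisfies
$$\|F'(x)-F'(x')\|_A^2=\|F(x)-F(x')\|^2+\beta\,(t(x)-t(x'))^2 ,$$
so $\beta=\varepsilon/(2N\Lambda)^2$ suffices.

**Part (b).** Let $G:Q\to\mathbb R^d$ satisfy the hypothesis. By (F1) and the convexity of neighborhoods, any non-empty finite sets $X,Y\subset Q$ satisfy
$$\operatorname{conv}F(X)\cap\operatorname{conv}F(Y)=\emptyset\quad\Longrightarrow\quad\operatorname{conv}G(X)\cap\operatorname{conv}G(Y)=\emptyset. \tag{5}$$
Choose $r+1$ inputs whose images under $F$ are affinely independent. Every split of these inputs into two non-empty sets satisfies the left side of (5). If $d\le r-1$, Radon's theorem gives a split that violates the right side. So $d\ge r$.

**Part (c).** Let $r=N^*$. Choose $t_0<\dots<t_{r+1}$ in $[-1,1]$ and put $x^{(j)}=t_j\mathbf 1$. Let $v_1,\dots,v_{r+1}$ be the vertices of a non-degenerate simplex in $\mathbb R^r$, and let $v_0$ be its barycenter. Lagrange interpolation in the first input coordinate gives a polynomial $F$ with $F(x^{(j)})=v_j$ for all $j$.

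Up to scaling, the only affine dependence among the $v_j$ is $(r+1)v_0=\sum_{j\ge1}v_j$. A split with intersecting convex hulls yields a non-zero affine dependence whose coefficients are non-negative on one side and non-positive on the other. So the only such split separates $v_0$ from all the vertices.

Suppose an increasing $G:Q\to\mathbb R^d$ with $d\le r$ satisfies the hypothesis of (b), and hence (5). By Radon's theorem, some split of the $r+2$ points $G(x^{(j)})$ has intersecting hulls. By (5), it separates index $0$ from the rest. Thus there are $\lambda_j\ge0$ with sum $1$ such that
$$\sum_{j=1}^{r+1}\lambda_j\big(G(x^{(j)})-G(x^{(0)})\big)=0 .$$
Each difference is coordinatewise non-negative, since $x^{(0)}\le x^{(j)}$. Therefore $G(x^{(j)})=G(x^{(0)})$ for some $j\ge1$. As $v_j\ne v_0$, this contradicts (5) for $X=\{x^{(0)}\}$ and $Y=\{x^{(j)}\}$. Hence $d\ge N^*+1$. ∎
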